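# A SHORT PROOF OF THE VOGEL–LACHOUT CHARACTERIZATION OF ALMOST SURE APPROXIMATION OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Vogel and Lachout gave five equivalent descriptions of almost sure lower semicontinuous approximation at a closed set $X\subset\mathbb R^p$. The random functions are jointly measurable, the probability space is complete, and the limit function is almost surely lower semicontinuous on $X$. We prove their theorem, under the same assumptions, by one cycle of inclusions between five exceptional sets. The proof uses no theorem on epi-limits or set convergence, and it also yields the probability that the approximation fails. Epi-upper approximation and the consequences for convergence in probability are treated afterwards.

*Keywords:* epi-convergence, continuous convergence, random functions, stability

*AMS Subject Classification:* 90C15, 90C31, 60B10

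## 1. INTRODUCTION

An objective function that is built from data is random, and so are its minimal value and its minimizers. To show that they approach their true counterparts, one usually verifies two one-sided properties of the functions, each on a suitable region. These properties are defined by inequalities at uncountably many points. For probabilistic work it is useful to express them by tail probabilities.

Criteria of this kind for closed-valued multifunctions go back to Salinetti and Wets [6]. Vogel [7] used one-sided approximations in stochastic programming. Vogel and Lachout [9, Theorem 3.1] showed that almost sure lower semicontinuous approximation at a closed region can be described by sequences, by two inclusions for epigraphs, or by tail probabilities, provided the limit is lower semicontinuous on the region. This theorem underlies their comparison of convergence almost surely and in probability, and it is our subject. For later work based on hyperspace topologies, including convergence in distribution, see [2, 3, 4, 8].

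The proof in [9] is the simplest one known to us, although we have not compared it with the full texts of [3, 4]. It establishes four equivalences in turn. For this it needs a sequence attaining the lower epi-limit, the identification of two Kuratowski limits with the epigraph of that epi-limit over the region, and two criteria for set convergence [5, Theorem 4.10 and Corollary 4.11], applied to double sequences.

None of these tools is needed if the five conditions are arranged in a suitable cycle. We start with a point at which one condition fails and pass it on to the next condition. Two of the five steps are immediate, two consist in choosing a neighborhood, and one extracts a convergent subsequence. The devices themselves are classical: the compactness step is the one behind [5, Theorem 4.10], and tail probabilities enter as in [6, 9]. What we add is the arrangement that makes the intermediate theorems unnecessary. As in [9], the measurable projection theorem is quoted, only to show that the probabilities in the statement are defined.

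Section 2 fixes the setting. Section 3 contains the proof, followed by its epi-upper counterpart. Section 4 is not needed for either; it derives the relations to convergence in probability and the stability statements, one of which requires a corrected hypothesis.

## 2. DESCRIPTION OF THE SETTING

Throughout, $[\Omega,\mathcal A,P]$ is a complete probability space, $\Sigma^p$ is the Borel $\sigma$-field of $\mathbb R^p$, and $X\subset\mathbb R^p$ is closed. The functions $f_n:\mathbb R^p\times\Omega\to\overline{\mathbb R}$, $n\ge0$, are $\Sigma^p\otimes\mathcal A$-measurable. The argument $\omega$ is suppressed.

Let $d$ be the Euclidean distance, with $d(z,\emptyset)=+\infty$. We put $U_rS=\{z:d(z,S)<r\}$ and $\overline U_rS=\operatorname{clo}U_rS$. By $C^{p+1}$ we denote the family of compact subsets of $\mathbb R^{p+1}$, and by $B_j\in C^{p+1}$ the closed ball of radius $j$ about the origin.

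Limits of sets are Kuratowski limits. Thus $z\in\liminf_n S_n$ means $d(z,S_n)\to0$, and $z\in\limsup_nS_n$ means that every neighborhood of $z$ meets infinitely many $S_n$. For a double sequence, $z\in\limsup_{n,l}S_{n,l}$ means that every neighborhood of $z$ meets $S_{n,l}$ for pairs with arbitrarily large $\min\{n,l\}$.

**Definition 2.1.** With $V$ running through the neighborhoods of $x$, let
$$EL_*f_n(x)=\sup_V\liminf_{n\to\infty}\inf_Vf_n,\qquad EL^*f_n(x)=\sup_V\limsup_{n\to\infty}\inf_Vf_n.$$
The sequence $(f_n)$ is a *lower semicontinuous approximation almost surely* to $f_0$ at $X$ if, with probability one, $EL_*f_n\ge f_0$ everywhere on $X$. It is an *epi-upper approximation almost surely* if, with probability one, $EL^*f_n\le f_0$ everywhere on $X$.

**Definition 2.2.** Let $E_n=\{(x,t)\in\mathbb R^p\times\mathbb R:f_n(x)\le t\}$ and $G=E_0\cap[X\times\mathbb R]$. For $n,l\in\mathbb N$ and $\varepsilon>0$ put
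$$S_{n,l}=E_n\cap[U_{1/l}X\times\mathbb R],\qquad F_{n,l}=(\operatorname{clo}E_n)\cap[\overline U_{1/l}X\times\mathbb R],$$
$$D^\varepsilon_{n,l}=F_{n,l}\setminus U_\varepsilon G,\qquad H^\varepsilon_n=(\operatorname{clo}G)\setminus U_\varepsilon E_n.$$

The last two sets are $\mathcal D_{l,\varepsilon}(f_n,f_0,X;\omega)$ and $\mathcal H_\varepsilon(f_n,f_0,X;\omega)$ of [9]. We call $f_0$ *l.s.c. on $X$* if its restriction to $X$ is lower semicontinuous, that is, if $G$ is closed.

## 3. ALMOST SURE APPROXIMATION OF RANDOM FUNCTIONS

We first check measurability, by the usual device of distance functions (cf. [5, Chapter 14]). The projection theorem [1, Proposition 8.4.4] states that, for a complete probability space, the projection onto $\Omega$ of any set in $\mathcal A\otimes\Sigma^q$ belongs to $\mathcal A$.

**Lemma 3.1.** For $K\in C^{p+1}$, the sets $\{D^\varepsilon_{n,l}\cap K\ne\emptyset\}$ and $\{H^\varepsilon_n\cap K\ne\emptyset\}$ belong to $\mathcal A$.

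*Proof.* Both have the form $\{L\cap(\operatorname{clo}\Gamma\setminus U_\varepsilon\Lambda)\neq\emptyset\}$, where $L$ is a fixed compact set and the multifunctions $\Gamma,\Lambda$ have measurable graphs. The set $\{d(z,\Gamma)<r\}$ is the projection of $\operatorname{Graph}\Gamma\cap[\Omega\times U_r\{z\}]$, and likewise for $\Lambda$. Hence
$$u(z)=\min\{1,d(z,\Gamma)\}+\max\{0,\varepsilon-d(z,\Lambda)\}$$
is measurable in $\omega$. It is continuous in $z$ and vanishes exactly on $(\operatorname{clo}\Gamma)\setminus U_\varepsilon\Lambda$. The set in question is therefore $\{\inf_Qu=0\}$, where $Q$ is a countable dense subset of $L$. □

Consequently, the tail sets
$$A_{n,l}(\varepsilon,K)=\bigcup_{m\ge n,\ s\ge l}\{D^\varepsilon_{m,s}\cap K\ne\emptyset\}$$
are events. Conditions (i)–(v) below are (3.18)–(3.22) of [9].

**Theorem 3.1.** Suppose that $f_0$ is almost surely l.s.c. on the closed set $X$. The following are equivalent.

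(i) $(f_n)$ is a lower semicontinuous approximation almost surely to $f_0$ at $X$.

(ii) Almost surely, $\liminf_nf_n(x_n)\ge f_0(x)$ for all $x\in X$ and all sequences $x_n\to x$.

(iii) Almost surely, $\limsup_{n,l}S_{n,l}\subset G$.

(iv) Almost surely, $\limsup_{n,l}F_{n,l}\subset G$.

(v) $\lim_{n,l\to\infty}P(A_{n,l}(\varepsilon,K))=0$ for all $\varepsilon>0$ and $K\in C^{p+1}$.

More precisely, each of the pathwise properties in (i)–(iv) fails with probability
$$\sup_{\varepsilon,K}\ \lim_{n,l\to\infty}P(A_{n,l}(\varepsilon,K)).\tag{3.1}$$

*Proof.* After discarding a null set, $G$ is closed for every $\omega$. Let $N_1,\dots,N_4$ be the sets of $\omega$ for which the properties in (i)–(iv) fail, and let
$$N_5=\bigcup_{j}\bigcap_nA_{n,n}(1/j,B_j).$$
The events $A_{n,l}(\varepsilon,K)$ decrease in $n$ and $l$, and they grow when $\varepsilon$ decreases or $K$ grows. By continuity of $P$, the number (3.1) equals $P(N_5)$. So it suffices to show
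$$N_1\subset N_3\subset N_4\subset N_5\subset N_2\subset N_1.$$

$N_1\subset N_3$. Choose $x\in X$ and $t\in\mathbb R$ with $EL_*f_n(x)<t<f_0(x)$. Let $V$ be a neighborhood of $x$ and $l\in\mathbb N$. Then $V\cap U_{1/l}X$ is also a neighborhood of $x$, so it contains a point $y$ with $f_n(y)<t$ for some $n\ge l$. Thus $(y,t)\in S_{n,l}$. Hence $(x,t)$ belongs to $\limsup S_{n,l}$, but not to $G$.

$N_3\subset N_4$. This holds because $S_{n,l}\subset F_{n,l}$.

$N_4\subset N_5$. Let $z\in(\limsup F_{n,l})\setminus G$. Since $G$ is closed, $B_j\setminus U_{1/j}G$ is a neighborhood of $z$ for some $j$. It therefore meets $F_{m,s}$ for arbitrarily large $\min\{m,s\}$, which says that $\omega\in\bigcap_nA_{n,n}(1/j,B_j)$.

$N_5\subset N_2$. For some $j$ there are $m_1<m_2<\dots$, $s_k\to\infty$, and points $z_k\in F_{m_k,s_k}$ in the compact set $B_j\setminus U_{1/j}G$. Passing to a subsequence, let $z_k\to(x,t)\notin G$. Since $s_k\to\infty$ and $X$ is closed, $x\in X$, and so $t<f_0(x)$. Pick $(y_k,t_k)\in E_{m_k}$ within $1/k$ of $z_k$. Put $x_{m_k}=y_k$, and $x_n=x$ for all other $n$. Then $x_n\to x$ and $\liminf_nf_n(x_n)\le\lim_kt_k=t<f_0(x)$.

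$N_2\subset N_1$. If $x_n\to x$, every neighborhood of $x$ eventually contains $x_n$. Hence $EL_*f_n(x)\le\liminf_nf_n(x_n)$. □

Upper semicontinuous approximation is covered by applying the theorem to $-f_n$, when $-f_0$ is almost surely l.s.c. on $X$. Both proofs above remain valid if the closure in $F_{n,l}$ is taken after the intersection.

The projection theorem is implicit in the very statement of (v). Indeed, take $X=\mathbb R^p$ and $f_0\equiv+\infty$, and let all other $f_n$ equal $0$ on a set $M\in\Sigma^p\otimes\mathcal A$ and $+\infty$ elsewhere. Then $\bigcup_jA_{1,1}(1,B_j)$ is the projection of $M$.

The companion result [9, Theorem 3.2] also follows from a single cycle.

**Theorem 3.2.** For closed $X$, and with no semicontinuity assumption, the following are equivalent.

(i) $(f_n)$ is an epi-upper approximation almost surely to $f_0$ at $X$.

(ii) Almost surely, every $x\in X$ admits a sequence $x_n\to x$ with $\limsup_nf_n(x_n)\le f_0(x)$.

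(iii) Almost surely, $G\subset\liminf_nE_n$.

(iv) Almost surely, $\operatorname{clo}G\subset\liminf_n\operatorname{clo}E_n$.

(v) $\lim_nP\big(\bigcup_{m\ge n}\{H_m^\varepsilon\cap K\ne\emptyset\}\big)=0$ for all $\varepsilon>0$ and $K\in C^{p+1}$.

*Proof.* Using the pairs $(1/j,B_j)$ as before, we see that (v) holds if and only if almost surely

(v′) for all $\varepsilon$ and $K$, eventually $K\cap\operatorname{clo}G\subset U_\varepsilon E_n$.

We now argue for fixed $\omega$.

(i) ⇒ (iii). Let $(x,t)\in G$ and $r>0$. For each large $n$ there is $y\in U_r\{x\}$ with $f_n(y)<t+r$, so $d((x,t),E_n)<2r$.

(iii) ⇒ (v′). Cover $K\cap\operatorname{clo}G$ by finitely many open balls of radius $\varepsilon/2$ centered in $G$. Eventually all centers lie in $U_{\varepsilon/2}E_n$.

(v′) ⇒ (iv). Take $K=\{z\}$ with $z\in\operatorname{clo}G$.

(iv) ⇒ (ii). If $f_0(x)=+\infty$, take $x_n=x$. Otherwise choose real $t_k\downarrow f_0(x)$, and $n_1<n_2<\dots$ such that $d((x,t_k),E_n)<1/k$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$ this provides $x_n\in U_{1/k}\{x\}$ with $f_n(x_n)<t_k+1/k$.

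(ii) ⇒ (i). If $x_n\to x$, then $EL^*f_n(x)\le\limsup_nf_n(x_n)$. □

Here the position of the closure matters. The expression "$\operatorname{clo}\operatorname{Epi}f_0\cap[X\times\mathbb R]$" in [9] has to be read as $\operatorname{clo}G$, as it is in the proof given there.

**Example 3.1.** Let $X=\{0\}$, $f_n\equiv1$ for $n\ge1$, $f_0(0)=1$, and $f_0=0$ elsewhere. Then (i) of Theorem 3.2 holds. But $(0,0)$ lies in $(\operatorname{clo}E_0)\cap[X\times\mathbb R]$ and has distance $1$ from every $E_n$, $n\geq1$.

## 4. APPROXIMATION IN PROBABILITY AND STABILITY

**Definition 4.1.** Following [9], $(f_n)$ is a *lower semicontinuous*, respectively *epi-upper*, *approximation in probability* to $f_0$ at $X$ if, for all $\varepsilon>0$ and $K\in C^{p+1}$,
$$\lim_{n,l\to\infty}P\{D^\varepsilon_{n,l}\cap K\ne\emptyset\}=0,\quad\text{respectively}\quad\lim_{n\to\infty}P\{H^\varepsilon_n\cap K\ne\emptyset\}=0.$$
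We say that it has the *subsequence property* if every subsequence contains an almost sure approximation of the corresponding kind.

The next statement comprises Lemmas 4.1–4.3 of [9]. It follows by the standard argument that is also used there.

**Corollary 4.1.** (a) For epi-upper approximation, the subsequence property is equivalent to approximation in probability.

(b) Let $f_0$ be almost surely l.s.c. on $X$. For lower semicontinuous approximation, the subsequence property implies approximation in probability. Conversely, it holds if there is $l_0$ such that $P\{D^\varepsilon_{n,l_0}\cap K\ne\emptyset\}\to0$ for all $\varepsilon,K$. In particular, the two notions agree for $X=\mathbb R^p$.

*Proof.* If approximation in probability fails, then for some $\varepsilon,K$ the probabilities in Definition 4.1 stay above a positive constant along indices $n_k\uparrow\infty$ (and $l_k\to\infty$). Every subsequence of $(f_{n_k})$ then violates condition (v) of the relevant theorem.

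For the converse, choose $n_1<n_2<\dots$ from a given subsequence so that the probability for $n=n_k$, $\varepsilon=1/k$, $K=B_k$ (and $l=l_0$) is below $2^{-k}$. Fix $\varepsilon$ and $K$. For large $k$ (and $l\ge l_0$), the union in (v) over $n_k,n_{k+1},\dots$ has probability at most $2^{1-k}$. □

We turn to stability, where the pathwise argument is classical (cf. [5, Section 7.E]). Let $Y\subset\mathbb R^p$ be compact and let $\alpha_n$, $n\ge0$, be $\overline{\mathbb R}$-valued random variables. Put
$$\varphi_n=\inf_{\mathbb R^p}f_n,\qquad c_n=\inf_{\mathbb R^p\setminus Y}f_n,\qquad\Psi_n=\bigcap_{\delta>\alpha_n}\operatorname{clo}\{f_n\le\delta\},\qquad e_n=\sup_{x\in\Psi_n}d(x,\Psi_0),$$
with $e_n=0$ if $\Psi_n=\emptyset$. Note that $x\in\Psi_n$ if and only if $d((x,t),E_n)=0$ for all rational $t>\alpha_n$. Hence $\Psi_n$ has a measurable graph, and $\varphi_n,c_n,e_n$ are measurable by projection.

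**Proposition 4.1.** Let $\Delta\subset\mathbb R^p$, and suppose that almost surely $\inf_\Delta f_0=\varphi_0$ and $\limsup\alpha_n\le\alpha_0$.

(a) Let $(f_n)$ be a lower semicontinuous approximation at $Y$ and an epi-upper approximation at $\Delta$, both almost surely, and let $\liminf c_n\ge\varphi_0$ almost surely. Then $\varphi_n\to\varphi_0$ almost surely. For almost every $\omega$ such that $c_n>\alpha_n$ eventually, we also have $\Psi_n\subset Y$ eventually and $e_n\to0$.

(b) Let $\Delta$ be compact, let both approximations hold in probability, and let $P\{c_n>\max(\varphi_0,\alpha_n)\}\to1$. Then $\varphi_n\to\varphi_0$ and $e_n\to0$ in probability in $\overline{\mathbb R}$, and $P\{\Psi_n\subset Y\}\to1$.

*Proof.* (a) Fix $\omega$ outside a null set. Taking $V=\mathbb R^p$ in the definition of $EL^*$ gives $\limsup\varphi_n\le\inf_\Delta f_0=\varphi_0$. Put $T_n=E_n\cap[Y\times\mathbb R]$. Any $(x,t)\in\limsup T_n$ satisfies $x\in Y$ and $f_0(x)\le EL_*f_n(x)\le t$. In particular,
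$$\limsup_n T_n\subset\operatorname{clo}E_0,\tag{4.1}$$
and this is all we use of the lower approximation.

Suppose $\varphi_n<t<\varphi_0$ infinitely often. Since $c_n>t$ eventually, infinitely many $T_n$ meet the compact set $Y\times\{t\}$. By (4.1) so does $\operatorname{clo}E_0$, which contradicts $t<\varphi_0$. Thus $\varphi_n\to\varphi_0$.

If $c_n>\alpha_n$, then $\{f_n\le\delta\}\subset Y$ for $\alpha_n<\delta<c_n$. Hence $\Psi_n\subset Y$, and $\Psi_n\times\{t\}\subset\operatorname{clo}T_n$ for all real $t>\alpha_n$. If this holds eventually, (4.1) and $\limsup\alpha_n\le\alpha_0$ give $\limsup\Psi_n\subset\Psi_0$. By compactness of $Y$, $e_n\to0$.

(b) By Corollary 4.1(a), any subsequence contains an almost sure epi-upper approximation at $\Delta$. For $X=Y$ we have $T_n\setminus U_\varepsilon E_0\subset D^\varepsilon_{n,n}$. By the Borel–Cantelli lemma we can therefore extract a further subsequence $(n_k)$ such that almost surely, for all large $k$,
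$$T_{n_k}\cap B_k\subset U_{1/k}E_0\quad\text{and}\quad c_{n_k}>\max(\varphi_0,\alpha_{n_k}).$$
Along this subsequence (4.1) holds, so the proof of (a) applies. The subsequence criterion for convergence in probability of random variables finishes the proof. □

Part (a) contains [9, Theorem 3.6]. Part (b) is [9, Theorem 4.4], except that $\alpha_n$ replaces $\alpha_0$ in the condition on $c_n$. With $\alpha_0$, as printed there, the assertions about $\Psi_n$ are false.

**Example 4.1.** Let $Y=\Delta=\{0\}\subset\mathbb R$, $\alpha_0=0$ and $\alpha_n=1/n$. Let all functions vanish at $0$, and put $f_0=1$ and $f_n=1/n$ elsewhere. Both approximations hold at $\{0\}$, and $c_n=1/n>\max(\varphi_0,\alpha_0)$. Yet $\Psi_n=\mathbb R$ for $n\ge1$, while $\Psi_0=\{0\}$.
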